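# IRREDUCIBLE MARKOV DECISION PROCESSES WITH EXPONENTIAL UTILITY: THE COST OF USING ONE POLICY FOR ALL SMALL INTEREST RATES

Claude

*Autonomous unpublished manuscript*

We ask whether a risk averse decision maker with exponential utility can use one policy for all small interest rates $\rho$. The model is finite and every stationary policy is irreducible. We show that the least worst-case loss of a single policy is $\Delta/\rho$ to first order, give a formula for $\Delta$, and prove that it is attained. We give an explicit necessary condition and an explicit sufficient condition for $\Delta=0$. The answer is not monotone in the risk aversion. Suppose that the transition probabilities are positive, that rewards depend only on the state, and that the optimal growth rate has a corner as a function of the risk aversion. Then $\Delta=0$ up to the first corner and $\Delta>0$ just beyond it. For every sufficiently large risk aversion, one history dependent policy has loss $O(\log(1/\rho))$, while no Markov policy has loss $o(1/\rho)$.

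**1. Introduction.** Blackwell [5] proved that a finite Markov decision process has one stationary policy which maximizes the expected discounted return at all small interest rates. Jaquette [11] reached the same conclusion for moment optimality, a lexicographic criterion which expresses an infinitesimal aversion to risk.

With a fixed positive aversion, expressed by exponential utility, the optimal policy is in general nonstationary, and its switching times move with the interest rate. See Jaquette [12], Chung and Sobel [9], and Bäuerle, Pitera and Stettner [3]. Under recurrence assumptions it is known that suitably normalized optimal values converge as the rate vanishes [8]. It is also known that the $n$th decision rule of the optimal policy is average optimal once the rate is small enough, depending on $n$ [2]. Pitera and Stettner [14] explain why Blackwell's theorem has no exact analogue. All these results allow a different policy for each rate. We determine, to first order and for irreducible models, how well a single policy can do.

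The state space is $S=\{1,\dots,s\}$, the finite action sets are $A_i$, and $F=\times_i A_i$. The rewards are $r(i,a)$ and the transition probabilities are $p(j\mid i,a)$. *We assume throughout that the transition matrix $P(f)$ is irreducible for each $f\in F$.* A policy may be randomized and may depend on the whole history. It is Markov if the law of the action $a_t$ depends only on $t$ and the state $X_t$. The initial state is fixed but arbitrary.

For an interest rate $0<\rho\le1$ the return is
$$R_\rho=\sum_{t\ge0}e^{-\rho t}r_t,\qquad r_t=r(X_t,a_t).$$
Using $(1+\rho)^{-1}$ in place of $e^{-\rho}$ changes the return by a bounded amount and affects none of our theorems. Fix the risk aversion $\gamma>0$ and put
$$J_\rho(\pi)=\log E_\pi e^{-\gamma R_\rho},\qquad J^*_\rho=\inf_\pi J_\rho(\pi),\qquad L_\rho(\pi)=J_\rho(\pi)-J^*_\rho .$$
The *loss* $L_\rho(\pi)$ is $\gamma$ times the shortfall in certainty equivalent. We call $\pi$ *asymptotically optimal* if $\rho L_\rho(\pi)\to0$ as $\rho\to0$.

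Let $Q_f(u)$ be the matrix with entries $e^{-ur(i,f(i))}p(j\mid i,f(i))$, and let $\Lambda_f(u)$ be the logarithm of its spectral radius. The optimal growth rate of Howard and Matheson [10] is
$$H(u)=\min_{f\in F}\Lambda_f(u).$$
A *corner* is a point $b>0$ with $H'(b+)<H'(b-)$. The long-run optimal decision rule changes there.

We obtain three groups of results.

1. The minimum over $\pi$ of $\limsup_{\rho\to0}\rho L_\rho(\pi)$ exists and equals a number $\Delta$ given by a variational formula in $H$ and $\gamma$ alone (Theorem 1). Just beyond the first corner we evaluate it in closed form (Theorem 5).
2. One integral for each corner gives a necessary condition for $\Delta=0$, and a second gives a sufficient condition. If the latter holds strictly, the loss can be made logarithmic (Theorem 2).
3. Suppose that transition probabilities are positive, rewards depend only on the state, and $H$ has a corner. Then asymptotically optimal policies exist for small $\gamma$, cease to exist just beyond the first corner, and exist again for all large $\gamma$ (Theorem 3). For large $\gamma$ they cannot be Markov (Theorem 4).

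The last result may seem paradoxical, because the interest rate does not influence the motion of the process. The explanation is that expected utility is dominated by unlucky paths, and on these the severity of the bad luck at time $t$ is governed by $\gamma e^{-\rho t}$. On the paths that matter, a policy can read the interest rate from its own losses.

Our proofs borrow several ideas. Concave majorants and martingales of beliefs come from games with incomplete information; see Aumann and Maschler [1] and Cardaliaguet and Rainer [7]. Steering by a convex potential comes from Blackwell's approachability theorem [4], which Shimkin [15] applied to controlled large deviations. The weighted entropy in Lemma 3.2 is that of Bubeck, Devanur, Huang and Niazadeh [6]. Strategies which minimize exponential moments without knowing the risk parameter are studied by Merhav [13].

**2. Expansion of the optimal value.** The facts in this section are essentially standard. We prove them in the form we need. The letter $C$ denotes constants depending only on the model and on $\gamma$.

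LEMMA 2.1. (a) *Each $\Lambda_f$ is analytic. Either it is linear or $\Lambda_f''>0$ everywhere.*

(b) *The half line $[0,\infty)$ is a finite union of closed intervals on each of which $H$ equals some $\Lambda_f$. Hence the measure $dH'$ consists of a nonnegative, locally bounded density and a negative atom at each of finitely many corners.*

(c) *Let $f_u$ be any minimizer of $\Lambda_f(u)$. There is a function $h(u,i)$, Lipschitz in $u\in[0,\gamma]$, such that*
$$e^{-ur(i,a)}\sum_j p(j\mid i,a)e^{h(u,j)}\ \ge\ e^{H(u)+h(u,i)},\tag{2.1}$$
*with equality when $a=f_u(i)$.*

PROOF. The Perron root of $Q_f(u)$ is simple. It is therefore analytic, and so is its eigenvector $e^{h_f(u,\cdot)}$, normalized by $h_f(u,1)=0$. Put
$$w_{ij}(u)=-ur(i,f(i))-\Lambda_f(u)+h_f(u,j)-h_f(u,i).$$
The matrix $q_{ij}=p(j\mid i,f(i))e^{w_{ij}}$ is stochastic. Differentiate its row sums twice and average with its stationary law $\nu$. This gives $\Lambda_f''=\sum\nu_iq_{ij}(w'_{ij})^2$. If this vanishes at $u_0$, then $w'_{ij}(u_0)=0$ for every possible transition. In that case $Q_f(u)$ is similar to $e^{u\Lambda_f'(u_0)}P(f)$ for all $u$. This proves (a).

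By Wilkie's theorem [16], a subset of the line definable in the real field with exponentiation is a finite union of points and intervals. Two of the analytic functions $\Lambda_f$ therefore coincide or meet finitely often. The derivative of a minimum of smooth functions can jump only downward, and (b) follows.

For (c), take $h=h_{f_u}(u,\cdot)$. If (2.1) failed at $(i,a)$, changing $f_u(i)$ to $a$ would give a rule $g$ with $Q_ge^h\le e^He^h$, strictly in one coordinate. Multiplying by the positive left eigenvector of $Q_g$ would give $\Lambda_g<H$, which is impossible. If $g$ is another minimizer, the same multiplication applied to (2.1) forces $Q_ge^h=e^He^h$, so $h_g=h$. Thus $h$ is well defined, and it is analytic on each closed interval in (b). ∎

Let $M>0$ be a Lipschitz constant on $[0,\gamma]$ for all the functions $H(u)$, $h(u,j)$ and $-ur(i,a)-H(u)+h(u,j)$. Since $H(0)=0$, we have $|H(u)|\le Mu$. A *weight sequence* is a nonincreasing summable sequence $\theta=(\theta_t)$ in $[0,\gamma]$.

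LEMMA 2.2. *For every policy, every weight sequence, and $0\le n\le n'\le\infty$,*
$$\log E_\pi\Big[\exp\Big(-\sum_{n\le t<n'}\theta_tr_t\Big)\,\Big|\,X_0,a_0,\dots,X_n\Big]\ \ge\ \sum_{n\le t<n'}H(\theta_t)-C .$$
*For the policy $a_t=f_{\theta_t}(X_t)$ the reverse inequality holds with $+C$.*

PROOF. By (2.1), the exponential of
$$\sum_{n\le t<m}\big[-\theta_tr_t-H(\theta_t)+h(\theta_t,X_{t+1})-h(\theta_t,X_t)\big]$$
is a submartingale in $m$, and it is a martingale for the stated policy. Summation by parts bounds the total of the $h$ terms by $2\max|h|+M\gamma$. ∎

Taking $\theta_t=\gamma e^{-\rho t}$ and comparing the sum with an integral, we find
$$J^*_\rho=\sum_tH(\gamma e^{-\rho t})+O(1)=\frac v\rho+O(1),\qquad v=\int_0^\gamma H(u)\,\frac{du}u .\tag{2.2}$$
Applied to the model with the single rule $f$, the same formula gives
$$L_\rho(f^\infty)=\frac1\rho\int_0^\gamma(\Lambda_f(u)-H(u))\,\frac{du}u+O(1).\tag{2.3}$$

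**3. The least loss of a single policy.** A *scheme* is a finite probability space with a positive random variable $\xi$ and a filtration $(\mathcal F_t)$ indexed by real $t\ge0$. One may think of $\xi$ as a random interest rate which is revealed gradually. The scheme is unrelated to the decision process, and $E$ without a subscript refers to it. Put
$$\Theta_t=\gamma e^{-\xi t},\qquad \bar\Theta_t=E[\Theta_t\mid\mathcal F_t].$$
For a Lipschitz function $G$ on $[0,\gamma]$ with $G(0)=0$, define
$$D(G)=\int_0^\infty E\big[G(\bar\Theta_t)-G(\Theta_t)\big]\,dt,\qquad \Delta=\sup_{\text{schemes}}\frac{D(H)}{E[1/\xi]} .\tag{3.1}$$
A constant $\xi$ shows that $\Delta\ge0$, and $|H(u)|\le Mu$ shows that $\Delta\le2M\gamma$. Note also that $\int_0^\infty EH(\Theta_t)\,dt=vE[1/\xi]$.

LEMMA 3.1. *Every policy satisfies $\limsup_{\rho\to0}\rho L_\rho(\pi)\ge\Delta$.*

PROOF. Fix a scheme. There are times $0=t_0<\dots<t_{m+1}=\infty$ such that $\mathcal F_t$ is a fixed field $\mathcal G_j$ on $(t_j,t_{j+1})$. For small $\varepsilon>0$ put $n_j=\lceil t_j/\varepsilon\rceil$. Let $\theta^{m+1}$ be the random weight sequence $(\gamma e^{-\varepsilon\xi t})_{t=0,1,\dots}$, and let $\theta^j=E[\theta^{m+1}\mid\mathcal G_j]$ for $j\le m$.

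By Hölder's inequality, $\Psi_n(\theta)=\log E_\pi\exp(-\sum_{t<n}\theta_tr_t)$ is convex in $\theta$. Jensen's inequality and Lemma 2.2 give
$$E\Psi_{n_{j+1}}(\theta^{j+1})\ \ge\ E\Psi_{n_{j+1}}(\theta^{j})\ \ge\ E\Psi_{n_j}(\theta^j)+E\sum_{n_j\le t<n_{j+1}}H(\theta^j_t)-C .$$
Add these inequalities and replace the sums by integrals. Then
$$EJ_{\varepsilon\xi}(\pi)\ge\varepsilon^{-1}\int_0^\infty EH(\bar\Theta_t)\,dt-O(1),$$
where the constant depends on the scheme. By (2.2),
$$E\big[\xi^{-1}\cdot\varepsilon\xi L_{\varepsilon\xi}(\pi)\big]\ge D(H)-O(\varepsilon).$$
Let $\varepsilon\to0$ and take the supremum over schemes. ∎

For the converse it is enough to treat the rates $1/k$, $k=1,2,\dots$. Indeed, if $k=\lfloor1/\rho\rfloor$, then $|R_\rho-R_{1/k}|\le2\max|r|$.

Write $\theta_t^k=\gamma e^{-t/k}$. For a given $N$, let $\boldsymbol\theta_t=(\theta^1_t,\dots,\theta_t^N)$, and let $\Sigma_N$ be the simplex of probability vectors on $\{1,\dots,N\}$. A *belief process* is a martingale $\mu_0,\mu_1,\dots$ on a finite probability space with values in some $\Sigma_N$.

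A belief process is eventually constant, and it determines a scheme. Draw $k$ from its final value, put $\xi=1/k$, and let $\mathcal F_t$ be generated by $\mu_0,\dots,\mu_{\lfloor t\rfloor}$. For $n\le t<n+1$ we have $|\bar\Theta_t-\mu_n\cdot\boldsymbol\theta_n|\le\mu_n\cdot(\boldsymbol\theta_n-\boldsymbol\theta_{n+1})$. Therefore
$$\Big|E\sum_{t\ge0}G(\mu_t\cdot\boldsymbol\theta_t)-\int_0^\infty EG(\bar\Theta_t)\,dt\Big|\le\gamma\operatorname{Lip}(G).\tag{3.2}$$

LEMMA 3.2. *Let $0<\eta_k\le\eta_0=\min\{1,(2M\gamma)^{-1}\}$ for $k\ge1$, and put*
$$V_t(\mu)=M^2\min_{0\le m\le\gamma}\sum_k\eta_k\,\mu(k)(\theta^k_t-m)^2 .$$
*Suppose that the numbers $c_1,c_2,\dots$ satisfy*
$$E\sum_{t\ge0}\big[H(\mu_t\cdot\boldsymbol\theta_t)+V_t(\mu_t)\big]\le E\,\mu_0\cdot c\tag{3.3}$$
*for every belief process. Then there is a deterministic policy $\pi$ such that*
$$J_{1/k}(\pi)\le c_k+\eta_k^{-1}\log(k^2/\eta_k)+C\qquad\text{for all }k .\tag{3.4}$$

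PROOF. Fix $N$, and choose $T\ge1$ with $\sum_{t\ge T}\theta^N_t\le1$. On $\Sigma_N$ define
$$G_t(\mu)=H(\mu\cdot\boldsymbol\theta_t)+V_t(\mu)+M\mu\cdot(\boldsymbol\theta_t-\boldsymbol\theta_{t+1}).$$
Let $U_T=0$, and let $U_t$ be the least concave majorant of $G_t+U_{t+1}$. By Carathéodory's theorem and induction, $U_t$ is bounded and upper semicontinuous, and $U_t(\mu)$ is an average of $G_t+U_{t+1}$ over finitely many points with mean $\mu$. Hence $U_0(\mu)=E\sum_{t<T}G_t(\mu_t)$ for some belief process with mean $\mu$. By (3.3) and the choice of $T$,
$$U_0(\mu)\le\mu\cdot c+M+M\gamma.\tag{3.5}$$

For positive vectors $\nu$ define the weighted entropy
$$B(\mu,\nu)=\sum_k\eta_k^{-1}d(\mu(k),\nu(k)),\qquad d(x,z)=x\log(x/z)-x+z\ge0 .$$
For $|y|\le\frac12$, minimizing over $z$ gives
$$d(x,z)-y(z-x)\ge x\,[y+\log(1-y)]\ge-xy^2 .$$
Apply this with $|y|=M\eta_k|\theta^k_t-m|$, divide by $\eta_k$, and sum over $k$. When $\mu$ and $\nu$ both lie in $\Sigma_N$, the constant $m$ drops out of $(\mu-\nu)\cdot\boldsymbol\theta_t$, and we get
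$$M\,|(\mu-\nu)\cdot\boldsymbol\theta_t|\le B(\mu,\nu)+V_t(\mu).\tag{3.6}$$

We now define a policy. Put $q(k)=\eta_k/k^2$, and from the rewards received before time $t$ form
$$x_t(k)=-c_k-\sum_{n<t}\theta_n^kr_n,\qquad \Phi_t(\mu)=\mu\cdot x_t+U_t(\mu)-B(\mu,q).$$
The function $\Phi_t$ is strictly concave and upper semicontinuous on $\Sigma_N$. Let $W_t$ be its maximum and $\hat\mu_t$ its maximizer. For $t<T$ the policy takes the action
$$a_t=f_{u_t}(X_t),\qquad u_t=\hat\mu_t\cdot\boldsymbol\theta_t ,$$
and afterwards it follows any fixed rule.

All coordinates of $\hat\mu_t$ are positive, because $-x\log x$ has infinite slope at zero. The function $\Phi_t(\mu)+B(\mu,\hat\mu_t)$ is concave, since the two entropies differ by an affine function. It equals $W_t$ at $\hat\mu_t$ and is at most $W_t+O(|\mu-\hat\mu_t|^2)$ nearby. So $\hat\mu_t$ maximizes it, that is,
$$\Phi_t(\mu)\le W_t-B(\mu,\hat\mu_t)\qquad(\mu\in\Sigma_N).\tag{3.7}$$

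Let $\mu=\hat\mu_{t+1}$ and $g(u)=-ur_t-H(u)+h(u,X_{t+1})$. We use in turn the inequality $U_{t+1}\le U_t-G_t$, the Lipschitz bound for $h$, (3.7), and (3.6) with the Lipschitz bound for $g$:
$$\begin{aligned}
W_{t+1}+h(u_{t+1},X_{t+1})&\le\Phi_t(\mu)-(\mu\cdot\boldsymbol\theta_t)r_t-G_t(\mu)+h(\mu\cdot\boldsymbol\theta_{t+1},X_{t+1})\\
&\le\Phi_t(\mu)-V_t(\mu)+g(\mu\cdot\boldsymbol\theta_t)\\
&\le W_t-B(\mu,\hat\mu_t)-V_t(\mu)+g(\mu\cdot\boldsymbol\theta_t)\\
&\le W_t+g(u_t).
\end{aligned}$$
By the case of equality in (2.1), the conditional mean of $e^{g(u_t)}$ at time $t$ is $e^{h(u_t,X_t)}$. Thus $\exp(W_t+h(u_t,X_t))$ is a supermartingale for $t\le T$.

By (3.5), $W_0\le C$. Evaluating $\Phi_T$ at the $k$th vertex gives
$$W_T\ge x_T(k)-\eta_k^{-1}\log(k^2/\eta_k)-2 .$$
The rewards from time $T$ on change $\gamma R_{1/k}$ by at most $\max|r|$. Hence our policy, call it $\pi^N$, satisfies (3.4) for all $k\le N$, with $C$ independent of $N$.

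There are finitely many histories of each length. A subsequence of the $\pi^N$ is therefore eventually constant on every history, and this defines a policy $\pi$. For each fixed $\rho$ the tail of $R_\rho$ is uniformly small, so $J_\rho(\pi^N)\to J_\rho(\pi)$ along the subsequence. ∎

We apply the lemma with $\eta_k=\eta_0(k^{-1}\log2k)^{1/2}$. By (3.1) and (3.2), every belief process satisfies
$$E\sum_tH(\mu_t\cdot\boldsymbol\theta_t)\le(v+\Delta)E[k]+M\gamma .$$
Taking $m=0$ in the definition of $V_t$ gives $E\sum_tV_t(\mu_t)\le2M^2\gamma^2E[k\eta_k]$. So (3.3) holds with
$$c_k=(v+\Delta)k+M\gamma+2M^2\gamma^2k\eta_k .$$
Together with (2.2) and Lemma 3.1, this proves our first main result.

THEOREM 1. *Let every $P(f)$ be irreducible, let $\gamma>0$, and let $\Delta$ be given by* (3.1). *Then*
$$\min_\pi\ \limsup_{\rho\to0}\ \rho L_\rho(\pi)=\Delta .$$
*One deterministic policy satisfies $L_\rho(\pi)\le\Delta/\rho+C\,(\rho^{-1}\log(2/\rho))^{1/2}$ for all $0<\rho\le1$. In particular, an asymptotically optimal policy exists if and only if $\Delta=0$.*

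**4. Asymptotically optimal policies for small interest rates.** If $H$ is convex on $[0,\gamma]$, Jensen's inequality gives $\Delta=0$. Otherwise the corners compete with the curvature. To compare them, fix a scheme and define
$$K(u)=\int_0^\infty E\big[(\Theta_t-u)^+-(\bar\Theta_t-u)^+\big]\,dt,\qquad \omega(u)=(\gamma-u)\log(\gamma/u),$$
for $0<u<\gamma$. The function $K$ is nonnegative, bounded and continuous. If $G'$ has bounded variation, then $G(x)=G'(0+)x+\int(x-u)^+dG'(u)$, and so
$$D(G)=-\int_{(0,\gamma)}K\,dG'.\tag{4.1}$$

The next lemma uses the fact that information, once revealed, cannot be withdrawn. A scheme which exploits a corner must pay for the curvature at all larger values of $u$.

LEMMA 4.1. *For every scheme, $K/\omega$ is nondecreasing on $(0,\gamma)$.*

PROOF. By scaling we may take $\gamma=1$. For a random variable $Y$ and a field $\mathcal G$, put
$$m(Y,u,\mathcal G)=E(Y-u)^+-E\big(E[Y\mid\mathcal G]-u\big)^+ .$$
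This quantity can only decrease as $\mathcal G$ grows. Since $x-(x-y)^+=\min(x,y)$, we also have
$$m(Y,u,\mathcal G)=E\min\big\{E[(Y-u)^+\mid\mathcal G],\ E[(u-Y)^+\mid\mathcal G]\big\}.\tag{4.2}$$

Let $0<\lambda<1$ and $c=(1-u^\lambda)/(1-u)$. By concavity, $(y^\lambda-u^\lambda)/(y-u)\ge c$ for all $y\ne u$ in $(0,1]$. Now $\Theta_{\lambda t}=\Theta_t^\lambda$ and $\mathcal F_{\lambda t}\subset\mathcal F_t$, so (4.2) gives
$$m(\Theta_{\lambda t},u^\lambda,\mathcal F_{\lambda t})\ge m(\Theta_t^\lambda,u^\lambda,\mathcal F_t)\ge c\,m(\Theta_t,u,\mathcal F_t).$$
Integrating over $t$, we get $K(u^\lambda)\ge\lambda c\,K(u)$. Finally, $\lambda c=\omega(u^\lambda)/\omega(u)$. ∎

LEMMA 4.2. *Let $0<a<\gamma$ and $\tau=\log(\gamma/a)$. Consider the scheme in which $\xi=1\pm\delta$ with equal probabilities, nothing is revealed before time $\tau$, and everything is revealed at $\tau$. As $\delta\to0$, the functions $K/\delta^2$ are uniformly bounded. They tend to $\frac12u\log^2(\gamma/u)$ for $u>a$ and to $0$ for $u<a$.*

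PROOF. Put $x=\log(\gamma/u)$. By (4.2),
$$K(u)=\tfrac12\int_0^\tau\min\big\{(\gamma e^{-(1-\delta)t}-u)^+,\ (u-\gamma e^{-(1+\delta)t})^+\big\}\,dt .$$
The integrand vanishes unless $x/(1+\delta)<t<x/(1-\delta)$. In particular $K(u)=0$ if $x>(1+\delta)\tau$. On that interval put $t=x(1+\delta z)$. The minimum equals $ux\delta(1-|z|)+O(\delta^2)$, uniformly for $x\le2\tau$. Integration in $z$ gives the assertions. ∎

For each corner $b<\gamma$ define
$$I_1(b)=\int_{[b,\gamma)}u\log^2(\gamma/u)\,dH'(u),\qquad I_2(b)=\int_{[b,\gamma)}(\gamma-u)\log(\gamma/u)\,dH'(u).$$
Both integrals include the negative atom at $b$. The ratio of the two integrands tends to one as $u\to\gamma$.

THEOREM 2. *Let every $P(f)$ be irreducible.*

(a) *If $I_1(b)<0$ for some corner $b<\gamma$, then $\Delta>0$.*

(b) *If $I_2(b)\ge0$ for every corner $b<\gamma$, then $\Delta=0$.*

(c) *If $I_2(b)>0$ for every corner $b<\gamma$, then one deterministic policy satisfies $L_\rho(\pi)\le C\log(2/\rho)$ for all $0<\rho\le1$.*

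PROOF. (a) Choose $a$ slightly smaller than $b$, so that $a$ is not a corner and $\int_{(a,\gamma)}u\log^2(\gamma/u)\,dH'<0$. By (4.1) and Lemma 4.2, $D(H)>0$ for small $\delta$.

(b) Let $G(u)=H(u)-\varepsilon u^2$ with $\varepsilon\ge0$, and suppose that
$$\int_{[a,\gamma)}\omega\,dG'\ge0\qquad\text{for all }a\in(0,\gamma).\tag{4.3}$$
By Lemma 4.1, each set $\{K/\omega\ge y\}$ is empty or is an interval with right endpoint $\gamma$. Hence for every scheme
$$-D(G)=\int_0^\infty dy\int_{\{K/\omega\ge y\}}\omega\,dG'\ \ge0 .\tag{4.4}$$
Since $dH'\ge0$ away from the corners, the hypothesis of (b) gives (4.3) with $\varepsilon=0$.

(c) Let $H=\Lambda_f$ on an interval $[a_0,\gamma)$ which contains no corner. Suppose first that $\Lambda_f$ is linear. Let $b$ be the last corner below $\gamma$, or $b=0$ if there is none. On $[b,\gamma]$ the convex function $H$ lies above its tangent $\Lambda_f$, and so equals it. If $b>0$, this gives $I_2(b)<0$, contrary to hypothesis. If $b=0$, then $f^\infty$ has bounded loss by (2.3).

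In the remaining case, Lemma 2.1(a) shows that $H''$ has a positive lower bound on $[a_0,\gamma)$. For $a\le a_0$, the integral $\int_{[a,\gamma)}\omega\,dH'$ is at least the smallest of the positive numbers $I_2(b)$ and $\int_{[a_0,\gamma)}\omega\,dH'$. As $\omega$ is integrable, (4.3) holds for some $\varepsilon>0$.

Let $\sigma_t^2$ be the variance of $\theta^k_t$ when $k$ has law $\mu_t$. Then
$$E\big[H(\mu_t\cdot\boldsymbol\theta_t)+\varepsilon\sigma_t^2\big]=EG(\mu_t\cdot\boldsymbol\theta_t)+\varepsilon E\Theta_t^2 .$$
Summing over $t$ and using (3.2) and (4.4), we obtain
$$E\sum_t\big[H(\mu_t\cdot\boldsymbol\theta_t)+\varepsilon\sigma_t^2\big]\le\int_0^\infty E\big[G(\Theta_t)+\varepsilon\Theta_t^2\big]dt+C=vE[k]+C .$$
Take every $\eta_k$ equal to $\min(\eta_0,\varepsilon/M^2)$. Then $V_t(\mu_t)\le\varepsilon\sigma_t^2$, so (3.3) holds with $c_k=vk+C$. Lemma 3.2 and (2.2) finish the proof. ∎

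We now let $\gamma$ vary in a fixed model.

THEOREM 3. *Let every $P(f)$ be irreducible, suppose that $H$ has a corner, and let $\gamma_1$ be the first one.*

(a) *If $\gamma\le\gamma_1$, then $\Delta=0$.*

(b) *For each corner $b$, we have $\Delta>0$ for all $\gamma$ in some interval $(b,b+\delta)$. If $H$ is linear on $[b,\infty)$, then $\Delta>0$ for all $\gamma>b$.*

(c) *Suppose that $H'(b-)<H'(\infty)$ at every corner. This holds whenever all transition probabilities are positive and rewards depend only on the state. Then for each sufficiently large $\gamma$, one deterministic policy satisfies $L_\rho(\pi)\le C\log(2/\rho)$ for all $0<\rho\le1$.*

PROOF. Part (a) follows from Theorem 2(b).

For (b), let $\kappa=H'(b-)-H'(b+)$. As $\gamma\downarrow b$,
$$I_1(b)=\big[-\kappa b+O(\gamma-b)\big]\log^2(\gamma/b).$$
The error term is absent for all $\gamma>b$ if $H$ is linear beyond $b$. Now apply Theorem 2(a).

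For (c), choose $u^*$ beyond all the corners with $H'(u^*)>H'(b-)$ for every corner $b$. As $\gamma\to\infty$, the ratio $\omega/(\gamma\log\gamma)$ tends to one uniformly on $[\gamma_1,u^*]$. Since $dH'\ge0$ beyond $u^*$,
$$\liminf_{\gamma\to\infty}\frac{I_2(b)}{\gamma\log\gamma}\ge H'(u^*)-H'(b-)>0,$$
and Theorem 2(c) applies.

Finally, let the transition probabilities be positive and let rewards depend only on the state, with least value $r_*$. Then $\Lambda_f(u)=-ur_*+O(1)$ as $u\to\infty$, so $\Lambda_f'(\infty)=H'(\infty)=-r_*$ for every $f$. The rewards are not all equal, since $H$ has a corner. Hence $\Lambda_f(u)<-ur_*$ for $u>0$, and no $\Lambda_f$ is linear. By Lemma 2.1(a), $\Lambda_f'<-r_*$ everywhere. ∎

For a single interest rate, Markov policies suffice [9], [12]. The policies in Theorem 3(c) are of a different kind.

THEOREM 4. *Suppose that all transition probabilities are positive and that $H$ has a corner $b<\gamma$. Then there is $c>0$ such that every Markov policy, randomized or not, satisfies $\limsup_{\rho\to0}\rho L_\rho(\pi)\ge c$.*

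PROOF. Choose $u_-$ and $u_+$ in $(0,\gamma)$ with midpoint $b$ and with $H(b)>\frac12[H(u_-)+H(u_+)]$. For large $n$ put $\rho_\pm=n^{-1}\log(\gamma/u_\pm)$ and $\theta^\pm_t=\gamma e^{-\rho_\pm t}$. Let $\bar\theta=\frac12(\theta^-+\theta^+)$. Since $\theta^\pm_n=u_\pm$, there is $\varepsilon>0$, independent of $n$, such that
$$H(\bar\theta_t)\ge\tfrac12[H(\theta^-_t)+H(\theta_t^+)]+\varepsilon\qquad\text{for }t\in Z=\{t:n\le t<(1+\varepsilon)n\}.$$

Put $\varphi(\theta)=\log E_\pi[\exp(-\sum_{t\in Z}\theta_tr_t)\mid X_n=1]$. Given the earlier states and actions, the event $X_n=1$ has probability bounded away from zero. Given this event, the future is independent of the past, because $\pi$ is Markov. Restrict the expectation defining $J$ to this event, and apply Lemma 2.2 before and after $Z$. With (2.2) this gives
$$L_{\rho_\pm}(\pi)\ge\varphi(\theta^\pm)-\sum_{t\in Z}H(\theta^\pm_t)-C .$$
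By convexity and Lemma 2.2,
$$\tfrac12[\varphi(\theta^-)+\varphi(\theta^+)]\ge\varphi(\bar\theta)\ge\sum_{t\in Z}H(\bar\theta_t)-C .$$
Hence one of the two losses is at least $\varepsilon^2n-C$. ∎

**5. The loss in closed form, and an example.** Near the first corner the supremum in (3.1) can be evaluated. For $\gamma>\gamma_1$, let $a\in(0,\gamma_1)$ be the number for which $\gamma_1$ is the logarithmic mean of $a$ and $\gamma$:
$$\gamma-a=\gamma_1\log(\gamma/a).\tag{5.1}$$
Let $l$ be the affine function which agrees with $H$ at $a$ and at $\gamma_1$.

THEOREM 5. *Let every $P(f)$ be irreducible, and let $\gamma_1<\gamma$ be the first corner. Suppose that $l\ge H$ on $[\gamma_1,\gamma]$, as is the case when $\gamma$ is close to $\gamma_1$. Then*
$$\Delta=H(\gamma_1)\log(\gamma/a)-\int_a^\gamma H(u)\,\frac{du}u .\tag{5.2}$$
*In particular $\Delta\sim\kappa(\gamma-\gamma_1)^2/(2\gamma_1)$ as $\gamma\downarrow\gamma_1$, where $\kappa=H'(\gamma_1-)-H'(\gamma_1+)$.*

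PROOF. Call the right side of (5.2) $\Delta_0$. Let $G=H$ on $[0,a]$ and $G=l$ on $[a,\gamma]$. Since $H$ is convex on $[0,\gamma_1]$, the function $G$ is a convex majorant of $H$. Thus $EH(\bar\Theta_t)\le EG(\Theta_t)$ for every scheme. This gives $\Delta\le\int_a^\gamma(l-H)\,du/u$, which equals $\Delta_0$ by (5.1).

For the converse put $x=\log(\gamma/a)$. Let $\xi$ be uniform on $\{1,\dots,N\}$, and reveal it at time $x/\xi$. For $x/N\le t<x$, on the event that $\xi$ is still hidden, $\bar\Theta_t$ is the average of $\gamma e^{-kt}$ over $1\le k<x/t$. This Riemann sum equals $\gamma(1-e^{-x})/x+O(t)=\gamma_1+O(t)$. On the event $\xi=k$ we therefore have
$$\int_0^\infty[H(\bar\Theta_t)-H(\Theta_t)]\,dt=\frac{\Delta_0}k+O(k^{-2}+N^{-1}).$$
Hence $D(H)/E[1/\xi]=\Delta_0+O(1/\log N)$, and (5.2) follows.

Now let $\delta=\gamma-\gamma_1\to0$. Then $\gamma_1-a=O(\delta)$, and $l-H=O(\delta^2)$ on $[a,\gamma_1]$. On $[\gamma_1,\gamma]$ the function $l-H$ starts at zero and has derivative $\kappa+O(\delta)$. The remaining assertions follow. ∎

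EXAMPLE. Take three states with rewards $0,-1,-2$. In every state, action 1 draws the next state with probabilities $(\frac12,\frac18,\frac38)$, and action 2 draws it with probabilities $(\frac14,\frac12,\frac14)$. With $y=e^u$,
$$e^{H(u)}=\tfrac14(1+y)^2+\tfrac18\min\{0,\ (y-1)(y-2)\}.$$
The only corner is $\gamma_1=\log2$, and $\kappa=\frac19$. Beyond it, $H'=2y/(1+y)$, and $H''$ decreases from the value $\frac49$.

With $x=\log(\gamma/\gamma_1)$, the bound $H''\le\frac49$ gives
$$9I_1(\gamma_1)/\gamma_1\le\gamma_1(e^{2x}-1-2x-2x^2)-x^2 .$$
The right side divided by $x^2$ increases with $x$ and is negative at $x=\log2$.

For $\gamma=\log8$, the function $\omega$ is convex and decreasing. Jensen's inequality on $(\log2,\log4)$ gives
$$I_2(\gamma_1)\ge\tfrac4{15}\,\omega(\tfrac32\log2)-\tfrac19\,\omega(\log2)=(\tfrac25\log2-\tfrac29\log3)\log2>0 .$$
Moreover $I_2(\gamma_1)/\omega(\gamma_1)$ increases with $\gamma$. We conclude:

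- For $\gamma\le\log2$, always taking action 1 has bounded loss.
- For $\log2<\gamma\le\log4$, no policy is asymptotically optimal.
- For $\gamma\ge\log8$, some policy has loss $O(\log(2/\rho))$, and no Markov policy is asymptotically optimal.

The moment optimal policy of [11] need not be asymptotically optimal for any $\gamma>0$. Let state 2 pay $1$ and lead to state 1. In state 1, let $f$ pay $-1$ and lead to state 2, and let $g$ pay $-\frac12$ and lead to each state with probability $\frac12$. Then $g^\infty$ has the strictly larger expected return at every interest rate, so it is moment optimal. But $\Lambda_f=0$, while $\Lambda_g$ is strictly convex with $\Lambda_g'(0)=0$. By (2.3), the loss of $g^\infty$ is of order $1/\rho$.

Three questions remain. The exact criterion for $\Delta=0$ is the variational one of Theorem 1, and the two explicit tests of Theorem 2 leave a gap. We do not know whether the logarithm in Theorem 2(c) can be replaced by a constant. Lastly, we have not treated multichain models, where (2.1) may have no solution.
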